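# How Many Anchors Make the Nash Equilibrium of the Localization Game Unique? Sharp Bounds for Fully Connected Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor network localization (SNL) has been formulated as a potential game whose Nash equilibrium (NE) is claimed to be unique under generic global rigidity and small noise. We show that the claim fails, and we bound the number of anchors needed to restore it. We consider large, fully connected planar networks with small noise and large strategy sets, in which $M$ anchors and $N$ sensors follow the same compactly supported distribution, not concentrated on a line. For every such distribution, a wrong NE exists if the limiting ratio $M/N$ is below $1/6$, and the NE is unique if it is above $1$. The constant $1$ is best possible. For distributions invariant under a quarter turn and with radial kurtosis $k$, the best possible constant is exactly $(\sqrt{k^2+k+1}-1)/k$. The threshold for uniqueness is $\sqrt3-1$ for the uniform distribution on a circle, and lies between $0.71$ and $0.78$ for the uniform distribution on a disk or a square. The admissible noise per measurement does not depend on the network size.

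## I. INTRODUCTION

In a wireless sensor network, the anchor nodes know their positions, and the other nodes, here called sensors, must infer theirs from range measurements. For generic positions, exact measurements determine the solution when the grounded graph is globally rigid [1]. In that case the least-squares estimate is also stable under small noise [2].

Xu et al. [3] treat this problem as a potential game, in which each sensor picks an estimate that minimizes the residuals on its own edges. They consider $M<N$ and state that generic global rigidity makes the NE unique, both for exact data and for small errors in ranges and anchor positions [3, Theorems 1 and 2]. The noiseless statement also appears in [4, Proposition 1]. Such a guarantee is attractive, because the network would be localized as soon as no sensor wants to move. However, the proofs in [3] concern the global minimizer of the potential, while an NE only has to resist moves of one sensor at a time.

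Other work concerns convexity and local minimizers. Lei et al. [5] use the map $\boldsymbol x\mapsto-\boldsymbol x$ to show that the loss is non-convex with high probability when the anchor set is fixed and $N$ grows. They also obtain a second local minimizer by reflection when the anchors are nearly collinear. Without anchors, the complete graph can have spurious local minimizers [6], [7], which disappear after adding one dimension [8]. A local minimizer need not be an NE, since a player may jump far away, and an NE need not be a local minimizer. To our knowledge, no lower bound on the number of anchors needed for a unique NE was known.

The purpose of this paper is to determine how much of the uniqueness claim can be kept. We grant all pairwise measurements, so that three anchors already determine every position, and we let anchors and sensors follow one distribution. We first show that a linear number of anchors is always necessary, and that the worst-case threshold is $M/N=1$. Thus the claim holds for all distributions only outside the regime $M<N$ of [3]. We then treat distributions with quarter-turn symmetry. For these we construct wrong equilibria in which the network is turned by $180^\circ$ and shrunk, and we prove a uniqueness bound that is attained for every value of the kurtosis.

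## II. PROBLEM FORMULATION

In this section, we recall the game of [3] and define the networks to be studied.

### A. Noisy SNL problem

Let $\mathcal N_s$ be the set of $N$ sensors and $\mathcal N_a$ the set of $M$ anchors, and let $\bar N=N+M$. Node $i$ has true position $x_i^\star\in\mathbb R^2$, and $\boldsymbol x^\star$ collects the sensor positions. Two nodes are adjacent if they are within the sensing range $R_s$ or are both anchors. In the noise model of [3], anchor $l$ reports $x_l^\star+\epsilon_l$, and the squared measurements are

$$d_{ij}^2=d_{ij}^{\star2}+\mu_{ij},\qquad d_{il}^2=d_{il}^{\star2}+\|\epsilon_l\|^2-2d_{il}^\star\|\epsilon_l\|\cos\theta_{il}+e_{il}.$$

Here $d^\star$ denotes true distances, and $\theta_{il}$ is the angle between $x_i^\star-x_l^\star$ and $\epsilon_l$. Put $y_i=x_i^\star$ for sensors and $y_l=x_l^\star+\epsilon_l$ for anchors. By the law of cosines, every measurement has the form

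$$d_{ij}^2=\|y_i-y_j\|^2+\eta_{ij},\qquad \boldsymbol\eta=(\boldsymbol\mu,\boldsymbol e).$$

### B. Potential game formulation

Sensor $i$ chooses $x_i$ in a compact convex set $\Omega_i$, and $x_l=y_l$ for anchors. Let $\rho_{ij}=\|x_i-x_j\|^2-d_{ij}^2$. The cost $J_i(\boldsymbol x)$ is the sum of $\rho_{ij}^2$ over the edges at $i$. The potential $\Phi(\boldsymbol x)$ is the same sum over all edges that contain a sensor.

**Definition 1 (NE).** A profile $\boldsymbol x^\Diamond\in\boldsymbol\Omega=\prod_i\Omega_i$ is an NE if each $x_i^\Diamond$ minimizes $J_i(\cdot,\boldsymbol x^\Diamond_{-i})$ over all of $\Omega_i$. It is *strict* if these minimizers are unique. It is *stable* if it is also a local minimizer of $\Phi$ on $\boldsymbol\Omega$.

This is the global NE of [3]. Every global minimizer of $\Phi$ is an NE. Except in Corollary 1, we make the following assumption, which implies generic global rigidity.

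**Assumption 1.** The sensing graph is complete.

### C. Sufficient and insufficient anchor ratios

A *deployment* is a compactly supported probability measure $\nu$ on $\mathbb R^2$ that is not concentrated on a line.

**Definition 2.** Let $\kappa,\delta>0$. A network satisfying Assumption 1 is a *$\delta$-realization* of $(\nu,\kappa)$ if:

- $N\ge1/\delta$ and $|M/N-\kappa|\le\delta$;
- all true positions are within $\delta$ of $\operatorname{supp}\nu$;
- the empirical measures of the sensors and of the anchors are each within $\delta$ of $\nu$ in the 1-Wasserstein distance;
- all $|\mu_{ij}|$, $|e_{il}|$ and $\|\epsilon_l\|$ are at most $\delta$;
- every $\Omega_i$ contains the disk of radius $1/\delta$ about the origin.

Independent samples from $\nu$ meet the conditions on positions with probability tending to one. The definition also admits generic positions and zero noise.

**Definition 3.** The ratio $\kappa$ is *sufficient* for $\nu$ if there are $\delta,c>0$ such that every $\delta$-realization has exactly one NE, and

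$$\|\boldsymbol x^\Diamond-\boldsymbol x^\star\|\le c\|\boldsymbol\eta\|/\sqrt N.\tag{1}$$

It is *insufficient* if there are $\delta,c>0$ such that every $\delta$-realization has a *wrong NE*, meaning one with $\|\boldsymbol x^\Diamond-\boldsymbol x^\star\|^2\ge cN$.

A global minimizer has $\Phi\le\Phi(\boldsymbol x^\star)=\|\boldsymbol\eta\|^2$, so its anchor residuals force an error of order at most $\delta\sqrt N$. For small $\delta$, a wrong NE is therefore a second NE. We ask two questions:

(i) Which ratios are insufficient, even with exact measurements?

(ii) From which ratio on do the uniqueness claim and the error bound of [3] hold?

## III. NON-UNIQUENESS AND UNIQUENESS OF NE

In this section, we first treat arbitrary deployments and then symmetric ones.

We begin with a criterion for a single finite network. For a line $\ell$, put

$$I_s=\sum_{i\in\mathcal N_s}\operatorname{dist}(y_i,\ell)^2,\qquad I_a=\sum_{l\in\mathcal N_a}\operatorname{dist}(y_l,\ell)^2.$$

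The scatter matrix of a set of nodes with centroid $\bar y$ is $\sum_i(y_i-\bar y)(y_i-\bar y)^T$. For $1\le r<N$, let $\sigma_r$ be the minimum of its least eigenvalue over all sets of at least $N-r$ sensors. The next result is proved in Appendix A.

**Theorem 1.** *Under Assumption 1, suppose that each $\Omega_i$ contains the mirror image of $y_i$ in $\ell$, and that*

$$4\sqrt{I_sI_a}+2\|\boldsymbol\eta\|<\sqrt{8/3}\;\sigma_r.\tag{2}$$

*Then there is a stable NE with $\|\boldsymbol x^\Diamond-\boldsymbol x^\star\|^2\ge\sigma_r$, at which no joint move of at most $r$ sensors lowers $\Phi$.*

This criterion gives the first part of the following theorem, which is proved in Appendix C.

**Theorem 2.**

i) *For every deployment, every $0<\kappa<1/6$ is insufficient, with a stable wrong NE.*

ii) *For every deployment, every $\kappa>1$ is sufficient.*

iii) *Every $0<\kappa<1$ is insufficient for some deployment, with a strict and stable wrong NE.*

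With a limited sensing range, the equilibria of part iii) multiply.

**Corollary 1.** *For every $0<\kappa<1$, there are $c>0$ and arbitrarily large noiseless range-limited networks with generic positions, a generically globally rigid graph, $\kappa N\le M<N$, and at least $2^{cN}$ stable NE.*

The deployments in part iii) are close to a line, so one may hope that well-spread networks need few anchors. Call a deployment *balanced* if it is invariant under the rotation by $90^\circ$ about the origin. For $Y\sim\nu$, let $S=\|Y\|^2/\mathbb E\|Y\|^2$, and call $k=\mathbb ES^2\ge1$ the *kurtosis* of $\nu$. Define

$$\kappa_-(\nu)=\sup_{0<\theta<1}\min\left\{\mathbb E\sqrt{S(S-\theta)_+},\ \frac{2\,\mathbb E\min(S,\theta)}{1-\theta}-1\right\},\tag{3}$$

$$\kappa_+(k)=\frac{\sqrt{k^2+k+1}-1}{k}.$$

The number $\kappa_+$ increases from $\sqrt3-1$ to $1$ as $k$ grows, and it satisfies

$$k(1-\kappa_+^2)=2\kappa_+-1.\tag{4}$$

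Let $\nu_k$ spread mass $1/k$ uniformly over a circle and put the remaining mass at its center. Its kurtosis is $k$. Our main lower bound is proved in Appendix D.

**Theorem 3.** *Let $\nu$ be balanced.*

i) *Every $\kappa\in(0,\kappa_-(\nu))$ outside an exceptional set is insufficient, with a strict wrong NE. The exceptional set is finite in each compact subinterval of $(0,\kappa_-(\nu))$.*

ii) *We have $\kappa_-(\nu)\ge(\sqrt{17}-3)/2>0.56$.*

iii) *For $\nu=\nu_k$, the exceptional set is empty and $\kappa_-(\nu_k)\ge\kappa_+(k)$.*

The matching upper bound must exclude all wrong equilibria, including those with no symmetry. It is proved in Appendix E.

**Theorem 4.** *If $\nu$ is balanced with kurtosis $k$, then every $\kappa>\kappa_+(k)$ is sufficient.*

Together, the two theorems give exact thresholds.

**Corollary 2.** *For $\nu_k$, every positive ratio below $\kappa_+(k)$ is insufficient, and every ratio above it is sufficient. Hence Theorem 4 cannot be improved for any $k\ge1$. For the uniform deployment on a circle, the threshold is $\sqrt3-1$.*

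**Remark 1.** In the equilibria of Theorem 3, a sensor at $y$ reports approximately $-\xi y$, where $0<\xi<1$ depends on $\|y\|$. For a disk or a square, they remain equilibria when each $\Omega_i$ is the deployment region itself. They are strict, but a joint rotation of all sensors lowers $\Phi$. For stable equilibria, we claim only the bounds of Theorems 1 and 2.

## IV. NUMERICAL EXAMPLES

We first give a counterexample to [3, Theorem 1] that can be checked by hand. Inscribe a square of $M=4$ anchors and a regular heptagon of $N=7$ sensors in the unit circle. Take exact data and $x_i=-\frac45y_i$.

Apply Lemma 1 of Appendix B to the eleven nodes. Here $v=0$, $11(\lambda I+2C)=2I$ and $22B=-\frac85I$, so the profile is stationary. Removing the term that pairs $i$ with itself gives

$$J_i(x_i+h,\boldsymbol x_{-i})-J_i(\boldsymbol x)=11(\|h\|^2+2x_i^Th)^2+4\|h\|^2-\|h\|^4\ge\|h\|^2.$$

The inequality follows from $11(r+c)^2-r^2\ge-\frac{11}{10}c^2$, with $r=\|h\|$ and $|c|\le\frac85$. Thus the profile is a strict NE in which every sensor has error $1.8$.

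Next, we evaluate (3) at $\theta=1/2$. Let

$$P(s)=\int_{1/2}^s\sqrt{r(r-\tfrac12)}\,dr=\tfrac12(s-\tfrac14)\sqrt{s(s-\tfrac12)}-\tfrac1{32}\ln\Big(4s-1+4\sqrt{s(s-\tfrac12)}\Big).$$

For the disk, $S$ is uniform on $[0,2]$. The two terms in (3) are $P(2)/2>0.716$ and $3/4$.

For the square, $S$ has density $\pi/6$ on $[0,3/2]$, so the second term is $1-\pi/12>0.73$. Since $s-\sqrt{s(s-1/2)}$ is decreasing, the first term is at least

$$\tfrac\pi6P(\tfrac32)+1-\tfrac{3\pi}{16}-(1-\tfrac\pi4)\big(\tfrac32-\sqrt{3/2}\big)>0.715.$$

Table I lists the resulting bounds on the threshold, that is, the least ratio above which every ratio is sufficient. In each case the threshold corresponds to more than $41\%$ of all nodes being anchors.

**TABLE I.** Thresholds for uniform deployments.

| Deployment | $k$ | Lower bound | Upper bound |
|---|---|---|---|
| Circle | $1$ | $\sqrt3-1$ | $\sqrt3-1$ |
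| Disk | $4/3$ | $0.716$ | $0.771$ |
| Square | $7/5$ | $0.715$ | $0.778$ |

## V. CONCLUDING REMARKS

We have shown that global rigidity and small noise do not make the NE of the SNL game unique. In large fully connected networks with a common deployment, uniqueness requires a constant fraction of anchors. We have found the best possible ratio over all deployments, and over balanced deployments of each kurtosis. Above these ratios, uniqueness and the error bound (1) hold at a noise level per measurement that is independent of $N$.

Three questions remain open: i) the exact thresholds for the disk and the square, ii) the thresholds for stable equilibria of balanced deployments, and iii) the dependence on the sensing range.

## APPENDIX A. PROOF OF THEOREM 1

Let $\mathcal S=\{\boldsymbol x\in\boldsymbol\Omega:\sqrt{\Phi(\boldsymbol x)}\le4\sqrt{I_sI_a}+\|\boldsymbol\eta\|\}$. Reflecting all sensors in $\ell$ preserves their mutual distances. It changes the squared length of an anchor edge $(i,l)$ by $\pm4\operatorname{dist}(y_i,\ell)\operatorname{dist}(y_l,\ell)$. So the mirror profile lies in $\mathcal S$. By (2), every $\boldsymbol x\in\mathcal S$ satisfies

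$$\sum_{i<j}\big(\|x_i-x_j\|^2-\|y_i-y_j\|^2\big)^2<\tfrac83\sigma_r^2,\tag{5}$$

where the sum is over pairs of sensors.

Call weights $w_i\in[0,1]$ admissible if at most $r$ of them differ from $1$. Let $u_i$ and $v_i$ be $x_i$ and $y_i$ minus their weighted means. Let $U$ and $V$ have rows $\sqrt{w_i}u_i^T$ and $\sqrt{w_i}v_i^T$. Then $V^TV\succeq\sigma_rI$.

Put $D=UU^T-VV^T$ and $q_i=\|u_i\|^2-\|v_i\|^2$. As in the centered Gram identity of [7, Section 3.3], the sum in (5) with weights $w_iw_j$ equals

$$\Big(\sum w_i\Big)\sum w_iq_i^2+(\operatorname{tr}D)^2+2\|D\|_F^2\ \ge\ 2(\operatorname{tr}D)^2+2\|D\|_F^2.$$

Suppose that $U^TVa=0$ for some $a\ne0$. Testing $D$ on $Va$ shows that it has an eigenvalue at most $-\sigma_r$. Let $d_+$ and $-d_-$ be the sums of its positive and negative eigenvalues. At most two eigenvalues are positive, so

$$(\operatorname{tr}D)^2+\|D\|_F^2\ge(d_+-d_-)^2+\tfrac12d_+^2+\sigma_r^2\ge\tfrac13d_-^2+\sigma_r^2\ge\tfrac43\sigma_r^2.$$

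This contradicts (5). Hence $\det U^TV\ne0$ on $\mathcal S$ for all admissible weights.

Moving the weights linearly to $1$ shows that the sign of this determinant depends only on $\boldsymbol x$. Two profiles in $\mathcal S$ that differ in at most $r$ sensors have the same sign, because those sensors can be given weight zero.

The set $\mathcal S^-$ of profiles with negative sign is compact, is relatively open in $\mathcal S$, and contains the mirror profile. Let $\boldsymbol x^\Diamond$ minimize $\Phi$ on $\mathcal S^-$. A profile with smaller potential lies in $\mathcal S\setminus\mathcal S^-$. It is therefore neither close to $\boldsymbol x^\Diamond$ nor reachable by moving at most $r$ sensors.

Finally, with unit weights, $U^TV$ has a negative eigenvalue at $\boldsymbol x^\Diamond$. For its unit eigenvector $a$,

$$\|\boldsymbol x^\Diamond-\boldsymbol x^\star\|^2\ge\|(U-V)a\|^2\ge\|Va\|^2\ge\sigma_r.\qquad\square$$

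## APPENDIX B. THE LIMIT GAME

Put $p=1/(1+\kappa)$ and $\alpha=1-p$. Let $\pi$ be a compactly supported law of a pair $(Z,Y)$ with $Y\sim\nu$, describing the estimate and position of a sensor. Write $\mathbb E$ for expectation under $\pi$. Write $\bar{\mathbb E}$ for expectation under the population law $p\pi+\alpha\operatorname{Law}(Y,Y)$. Define

$$F(w;y)=\bar{\mathbb E}\big(\|w-Z\|^2-\|y-Y\|^2\big)^2.$$

We call $\pi$ a *limit NE* if $z$ minimizes $F(\cdot;y)$ over $\mathbb R^2$ for all $(z,y)\in\operatorname{supp}\pi$. It is *truthful* if $Z=Y$ almost surely.

For the next lemma, translate so that $\bar{\mathbb E}Y=0$. Set $\bar z=\bar{\mathbb E}Z$, $U=Z-\bar z$, $Q=\|U\|^2-\|Y\|^2$, and

$$t=\bar{\mathbb E}Q,\qquad C=\bar{\mathbb E}UU^T,\qquad B=\bar{\mathbb E}UY^T,\qquad v=\bar{\mathbb E}QU.$$

For $u=w-\bar z$, the mean residual $\bar{\mathbb E}(\|w-Z\|^2-\|y-Y\|^2)$ equals $\lambda=\|u\|^2-\|y\|^2+t$. The lemma is the optimality condition for squared-range least squares [9], written in these moments. It holds for any compactly supported population law.

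**Lemma 1.** *A point $w$ is stationary for $F(\cdot;y)$ exactly when*

$$(\lambda I+2C)u=2By+v.\tag{6}$$

*At such a point,*

$$F(w+h;y)-F(w;y)=(\|u+h\|^2-\|u\|^2)^2+2h^T(\lambda I+2C)h.\tag{7}$$

*It is a global minimizer exactly when $\lambda I+2C\succeq0$.*

*Proof.* Writing the second moment as squared mean plus variance gives

$$F(w;y)=(\|u\|^2-\|y\|^2+t)^2+4u^TCu-8u^TBy-4u^Tv+\mathrm{const}(y).\tag{8}$$

This yields (6), (7) and sufficiency. For necessity when $u\neq0$, take $h$ with $\|u+h\|=\|u\|$; the lines spanned by such $h$ are dense. When $u=0$, let $h\to0$. $\square$

The next two lemmas transfer statements from the limit to finite networks. Constants $c,c'>0$ do not depend on $N$ and may change from line to line.

**Lemma 2.** *If every limit NE is truthful, then $\kappa$ is sufficient.*

*Proof.* We first bound an NE $\boldsymbol x$. Since $\Omega_i$ is convex and contains $0$, we have $x_i^T\nabla_i\Phi\le0$. Sum over $i$ and divide by four. A sensor edge contributes $\rho_{ij}\|x_i-x_j\|^2\ge-c$. An anchor edge contributes $\rho_{il}(x_i-y_l)^Tx_i\ge\|x_i\|^4/2-c$. Hence $\sum\|x_i\|^4\le cN$, and so $J_i(0,\boldsymbol x_{-i})\le cN$. Since

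$$J_i(w,\boldsymbol x_{-i})\ge M(\|w\|^4/2-c),\tag{9}$$

all $x_i$ are uniformly bounded. For small $\delta$, every NE is thus a critical point of $\Phi$.

Take NE of $\delta$-realizations with $\delta\to0$. Along a subsequence, the empirical law of $(x_i,y_i)$ converges to some $\pi$. Then

$$J_i(w,\boldsymbol x_{-i})/\bar N=F(w;y_i)+o(1),$$

uniformly in $i$ and in bounded $w$. So $\pi$ is a limit NE, and it is truthful. Therefore $F(y;y)=0$ and $F(w;y)\ge4(w-y)^T\operatorname{Cov}(\nu)(w-y)$. Comparing $x_i$ with the deviation $y_i$ gives $\max_i\|x_i-y_i\|\to0$.

With $h_l=0$ for anchors,

$$\boldsymbol h^T\nabla^2\Phi\,\boldsymbol h=\sum_{\text{edges}}\Big(8\big((x_i-x_j)^T(h_i-h_j)\big)^2+4\rho_{ij}\|h_i-h_j\|^2\Big).$$

The squares on the anchor edges add up to at least $cN\|\boldsymbol h\|^2$. The residual terms add up to at least $-4\bar N\max|\rho_{ij}|\,\|\boldsymbol h\|^2$. So there is a fixed $r_0>0$ such that, for small $\delta$, we have $\nabla^2\Phi\succeq cNI$ on the convex set $\{\max_i\|x_i-y_i\|\le r_0\}$.

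For small $\delta$ this set contains every NE. Hence the NE is unique, and

$$cN\|\boldsymbol x^\Diamond-\boldsymbol x^\star\|\le\|\nabla\Phi(\boldsymbol x^\star)\|\le c'\sqrt N\|\boldsymbol\eta\|.\qquad\square$$

Now let $Z=T(Y)$ for a continuous map $T:\mathbb R^2\to\mathbb R^2$. With $\Delta=T(y)-T(y')$, put

$$A(y)=\nabla_w^2F(T(y);y),\qquad K(y,y')=-p\big[8\Delta\Delta^T+4(\|\Delta\|^2-\|y-y'\|^2)I\big].$$

Define a self-adjoint operator on $L^2(\nu;\mathbb R^2)$ by

$$(Lh)(y)=A(y)h(y)+\mathbb E\,K(y,Y)h(Y).$$

**Lemma 3.** *Suppose that, for each $y\in\operatorname{supp}\nu$, the point $T(y)$ is the unique minimizer of $F(\cdot;y)$ and $A(y)\succ0$. Suppose also that $L$ is injective. Then, as $\delta\to0$, every $\delta$-realization has a strict NE with $\max_i\|x_i-T(y_i)\|=o(1)$. If $L$ is positive definite, this NE is stable.*

*Proof.* Consider any sequence of realizations with $\delta\to0$. Write $\|\boldsymbol h\|_\infty=\max_i\|h_i\|$ and $x_i^0=T(y_i)$. Let $\mathcal H=\nabla^2\Phi/\bar N$, evaluated within $o(1)$ of $\boldsymbol x^0$ in this norm. Then

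$$(\mathcal H\boldsymbol h)_i=A(y_i)h_i+\tfrac1N\textstyle\sum_jK(y_i,y_j)h_j+o(\|\boldsymbol h\|_\infty).$$

Suppose that $\|\boldsymbol h\|_\infty=1$ and $\|(\mathcal H+s_NI)\boldsymbol h\|_\infty\to0$, where $0\le s_N\to s$. The functions $\frac1N\sum_jK(\cdot,y_j)h_j$ are locally bounded and equicontinuous. A subsequence therefore converges locally uniformly to some $g$. Near $\operatorname{supp}\nu$, put $h=-(A+sI)^{-1}g$. Then $\max_i\|h_i-h(y_i)\|\to0$. Consequently $h$ is continuous, does not vanish identically on $\operatorname{supp}\nu$, and satisfies $Lh=-sh$.

Taking $s_N=0$ shows that $\mathcal H^{-1}$ exists and is uniformly bounded in $\|\cdot\|_\infty$. If $L$ is positive definite, the same argument excludes nonpositive eigenvalues of $\mathcal H$.

We have $\|\nabla\Phi(\boldsymbol x^0)/\bar N\|_\infty\to0$, and $\nabla^2\Phi/\bar N$ is uniformly Lipschitz in this norm on bounded sets. With $\mathcal H$ evaluated at $\boldsymbol x^0$, the map $\boldsymbol x\mapsto\boldsymbol x-\mathcal H^{-1}\nabla\Phi(\boldsymbol x)/\bar N$ is thus a contraction of a ball of radius $o(1)$ about $\boldsymbol x^0$. Its fixed point $\boldsymbol x$ is a critical point of $\Phi$.

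Finally, $J_i(\cdot,\boldsymbol x_{-i})/\bar N-F(\cdot;y_i)\to0$ in $C^2$ on compact sets, uniformly in $i$. By (9), compactness and the uniqueness hypothesis, every best response is within $o(1)$ of $T(y_i)$. The cost is strictly convex on a ball of fixed radius about that point. So $x_i$ is the only best response. $\square$

## APPENDIX C. PROOFS OF THEOREM 2 AND COROLLARY 1

i) Let $\sigma$ be the least eigenvalue of $\operatorname{Cov}(\nu)$, and let $\ell$ be a major principal axis through the mean. As $\delta\to0$,

$$I_s/N\to\sigma,\qquad I_a/N\to\kappa\sigma,\qquad\sigma_1/N\to\sigma,\qquad\|\boldsymbol\eta\|/N\to0.$$

So (2) holds with $r=1$ for small $\delta$ whenever $16\kappa<8/3$.

ii) We average the deviations to the true positions, as in smoothness arguments for games [10]. For a limit NE and an independent $Y'\sim\nu$, put

$$D=\mathbb E(\|Z-Y'\|^2-\|Y-Y'\|^2)^2.$$

Then $\alpha D\le\mathbb EF(Z;Y)\le\mathbb EF(Y;Y)=pD$. Since $\alpha>p$, we get $D=0$. As $\nu$ is not concentrated on a line, $Z=Y$ almost surely. Lemma 2 applies.

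iii) Let $\nu$ have masses proportional to $1,1,\zeta$ at $P_\pm=(\pm1,0)$ and $P_0=(0,1)$, with $\zeta$ small. On the support, a map $T$ is a triple $z=(z_+,z_-,z_0)$. The function $\nabla_wF(T(\cdot);\cdot)$ and the operator $L$ are the gradient and Hessian in $L^2(\nu)$ of

$$\tfrac p2\,\mathbb E(\|T(Y)-T(Y')\|^2-\|Y-Y'\|^2)^2+\alpha\,\mathbb E(\|T(Y)-Y'\|^2-\|Y-Y'\|^2)^2.$$

Up to a positive factor, this is $V=V_0+\zeta V_1+\zeta^2V_2$. Here $V_j$ collects the terms in which $j$ of the two true positions equal $P_0$. In particular, $V_2=\kappa\|z_0-P_0\|^4$.

Both $V_0$ and $V_1$ vanish at $z^\circ=(P_+,P_-,-P_0)$. The Hessian of $V_0+V_1$ is positive definite there, because each of the three points has two anchor edges in independent directions. Let $z$ minimize $V$ on a small fixed closed ball about $z^\circ$. From $V(z)\le V(z^\circ)$ we get

$$c\zeta\|z-z^\circ\|^2\le V_0(z)+\zeta V_1(z)\le c'\zeta^2\|z-z^\circ\|,$$

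with $c,c'$ independent of $\zeta$. So $z=z^\circ+O(\zeta)$ is a critical point, with $V_0=O(\zeta^3)$ and $V_1=O(\zeta^2)$.

In $\nabla^2V(z)$, the products of residual gradients contribute at least $c\zeta I$. The terms multiplied by residuals are $O(\zeta^{3/2})$. Hence $L$ is positive definite.

For $y=P_\pm$, the mean residual is $\lambda=O(\zeta^{3/2})$, while $C\succeq\alpha\operatorname{Cov}(\nu)\succeq c\zeta I$. By (7), $z_\pm$ is the unique minimizer and $A(P_\pm)\succ0$.

For $y=P_0$, the function $F(w;P_0)$ is proportional to

$$\sum_\pm\big[(\|w-z_\pm\|^2-2)^2+\kappa(\|w-P_\pm\|^2-2)^2\big]+\zeta\big(\|w-z_0\|^4+\kappa\|w-P_0\|^4\big).$$

Its value at $z_0$ is $16\kappa\zeta+O(\zeta^2)$. Every minimizer is therefore within $o(1)$ of $P_0$ or $-P_0$ as $\zeta\to0$. Near $P_0$ the value is at least $(16-o(1))\zeta$, which is larger because $\kappa<1$. Near $-P_0$ the Hessian tends to $16(1+\kappa)I$. So $z_0$ is the unique minimizer and $A(P_0)\succ0$. Fixing a small $\zeta$ and applying Lemma 3 proves iii). $\square$

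For Corollary 1, apply iii) with a ratio in $(\kappa,1)$. Take $n$ copies of one noiseless $(\delta/2)$-realization, for a small $\delta$. Translate them, with their strategy sets, so far apart that the sensing range covers each copy and joins no two. Perturb all positions slightly to make them generic.

The anchors form a clique, and each sensor is adjacent to at least three of them, so the graph is generically globally rigid. The game splits into $n$ independent games, each with at least two stable NE. $\square$

## APPENDIX D. PROOF OF THEOREM 3

Scale so that $\mathbb E\|Y\|^2=2$. By symmetry, $\mathbb E[f(\|Y\|)Y]=0$ and $\mathbb E[f(\|Y\|)YY^T]$ is a multiple of $I$, for every bounded $f$. In particular, $\mathbb EYY^T=I$. Write $s=\|y\|^2$.

**Step 1: a curve of limit NE.** Fix $b\in(0,1)$. For $\tau>0$, let $\xi(s)$ be the unique positive root of

$$s(\xi^2-1)+\tau=2b/\xi.\tag{10}$$

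The root is simple, so it is analytic in $(s,b,\tau)$. It decreases in $\tau$ and equals $1$ at $\tau=2b$. Put $m=\frac12\mathbb E[s\xi]$ and $\gamma=\frac12\mathbb E[s\xi^2]$.

On $[2b,2]$, the function

$$\tau\mapsto\tau-2+4(1+b)\frac{1-\gamma}{1+m}$$

has derivative at least $1$ and changes sign. It thus has a unique zero $\tau(b)\in(2b,2)$, which is analytic in $b$. At this zero, (10) gives $b<\xi<1$. Set

$$\kappa(b)=\frac{m-b}{1+b},\qquad\text{so that}\qquad p=\frac{1+b}{1+m}\in(\tfrac12,1).$$

Then

$$b=pm-\alpha,\qquad\tau=2-4p(1-\gamma).\tag{11}$$

Let $T(y)=-\xi y$. Its moments are $\bar z=v=0$, $B=-bI$, $C=(\alpha+p\gamma)I$ and $t=2p(\gamma-1)$. By (10) and (11), $\lambda I+2C=(2b/\xi)I$. So (6) holds. By (7), $T(y)$ is the unique minimizer of $F(\cdot;y)$, and

$$A=8TT^T+8(b/\xi)I\succeq8bI.$$

Also $\mathbb E\|T(Y)-Y\|^2\ge2$. By Lemma 3, $\kappa(b)$ is insufficient whenever $L$ is injective.

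**Step 2: the ratios covered.** Since $b<m<1$, we have $\kappa(b)\to0$ as $b\to1$.

Fix $\theta\in(0,1)$ and let $b\to0$. If $\tau(b)\le2\theta$, then (10) gives $s\xi^2\ge(s-2\theta)_+$, and hence $m\ge\mathbb E\sqrt{S(S-\theta)_+}$. If $\tau(b)>2\theta$, then (11) and monotonicity give

$$1+\kappa(b)=\frac{4(1-\gamma)}{2-\tau}\ge\frac{2(1-\gamma|_{\tau=2\theta})}{1-\theta}=\frac{2\,\mathbb E\min(S,\theta)}{1-\theta}+o(1).$$

The last step holds because $s\xi^2\to(s-\tau)_+$ for fixed $\tau$. Therefore $\liminf_{b\to0}\kappa(b)\ge\kappa_-(\nu)$.

So $\kappa(b)$ takes every value in $(0,\kappa_-(\nu))$, and each compact subinterval has a compact preimage in $(0,1)$.

**Step 3: injectivity of $L$.** Put $W=8TT^T+4(\|T\|^2-s)I$. Then $A=W+4\tau I$, and (11) gives $p\,\mathbb EW=(4\tau-8\alpha)I$. With primes denoting values at $y'$,

$$K=-p(W+W')+8p\big[TT'^T+T'T^T+(T^TT'-y^Ty')I\big].$$

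Thus $L$ maps even functions to even functions and odd functions to odd functions.

For even $h\ne0$ with mean $\bar h$, completing the square gives

$$\langle h,Lh\rangle=\mathbb E(h-p\bar h)^TA(h-p\bar h)+4p\alpha(\tau+2)\|\bar h\|^2>0.$$

For odd $h$, put $H=\mathbb E\,hY^T$ and $G=\mathbb E\,hT^T$, and let $G_s$ be the symmetric part of $G$. Then

$$\langle h,Lh\rangle=\mathbb E\,h^TAh+8p\big[(\operatorname{tr}G)^2+2\|G_s\|_F^2-\|H\|_F^2\big].\tag{12}$$

Let $R$ be the quarter turn. For $h=RT$ we have $G=\gamma R$ and $H=-mR$. So (12) equals $16bm-16pm^2=-16\alpha m<0$.

Let $\mathcal X$ be the space of odd $h$ for which $H$ is symmetric. It has codimension one among the odd functions. If (12) is positive definite on $\mathcal X$, then $L$ is injective. Indeed, a nonzero odd kernel element and $RT$ would span a plane on which the form is nonpositive, and this plane would contain a nonzero element of $\mathcal X$.

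On $\mathcal X$, the bound $\|T(y)+y\|\le(1-b)\|y\|$ gives

$$2\|G_s\|_F^2-\|H\|_F^2\ge-2\|G_s+H\|_F^2\ge-4(1-b)^2\,\mathbb E\|h\|^2.$$

Since $A\succeq8bI$, the operator $L$ is injective for $b\ge2/3$.

Write $K(y,y')=K_1(y)K_2(y')^T$, with finite matrices whose entries are polynomials in $p$, the position and its image under $T$. Then $L$ is injective exactly when

$$\det\big(I+\mathbb E\,K_2^TA^{-1}K_1\big)\ne0.$$

Since $\nu$ has compact support, this determinant is analytic in $b\in(0,1)$. It is not identically zero, so it has finitely many zeros in each compact subset. With Step 2, this proves i).

**Step 4: parts ii) and iii).** Let $\kappa_0=(\sqrt{17}-3)/2$ and $f(\theta)=\mathbb E\min(S,\theta)\le\theta$. The first term in (3) is at least $1-f$. The second is at least $2f/(1-f)-1$. Both bounds equal $\kappa_0$ when $f=1-\kappa_0$. If $f$ stays below this value on $(0,1)$, let $\theta\to1$; the first term stays above $\kappa_0$ and the second tends to infinity. This proves ii).

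For $\nu_k$, we have $T=-mY$ almost surely, so $\gamma=m^2$ and $G=-mH$. Equation (10) at $s=2k$ and (11) give

$$2k(1-m^2)<\tau=2-4p(1-m^2).$$

Since $k+2p>2$, it follows that $m^2>1/2$. So (12) is positive definite on $\mathcal X$ for every $b$, and there are no exceptional ratios.

Finally, the two terms in (3) are $\sqrt{1-\theta/k}$ and $2\theta/(k(1-\theta))-1$. By (4), both equal $\kappa_+$ at $\theta=2\kappa_+-1$. $\square$

## APPENDIX E. PROOF OF THEOREM 4

Scale so that $\mathbb EYY^T=I$. By Lemma 2, it suffices to show that an arbitrary limit NE is truthful.

**Step 1: the NE is centered.** Let $u$ and $u'$ minimize (8) for $y$ and $-y$, respectively. Compare $u$ with $-u'$ and $u'$ with $-u$, and add the two inequalities. All terms not involving $v$ cancel, leaving $v^T(u+u')\ge0$. Since $\nu$ is symmetric, averaging gives $v^T\mathbb EU\ge0$. As $\mathbb EU=\kappa\bar z$, we obtain $v^T\bar z\ge0$.

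By definition, the vector $(Q+t)U+2CU-2BY-v$ has population mean zero. It vanishes on the sensors by (6). So its mean over the anchors, where $U=Y-\bar z$, is zero too. Using $t=\operatorname{tr}C-2$, this says

$$v=-\big((\|\bar z\|^2+\operatorname{tr}C)I+2C\big)\bar z.$$

Hence $v^T\bar z\le-\|\bar z\|^4$, and so $\bar z=v=0$. In particular,

$$C=\alpha I+p\,\mathbb EUU^T,\qquad B=\alpha I+p\,\mathbb EUY^T,\qquad t=p\,\mathbb EQ.$$

**Step 2: choice of coordinates.** Multiply (6) by $U^T$ and average over the sensors:

$$\mathbb E(Q+t)UU^T+2C\,\mathbb EUU^T=2\alpha\,\mathbb EYU^T+2p\,(\mathbb EUY^T)(\mathbb EYU^T).$$

Every term other than $2\alpha\,\mathbb EYU^T$ is symmetric, so that term is symmetric too. Rotate the coordinates so that $\mathbb EUY^T=\operatorname{diag}(\beta_1,\beta_2)$. The deployment remains balanced. Put

$$\gamma_j=\mathbb EU_j^2\ge\beta_j^2,\qquad b_j=p(\kappa+\beta_j),\qquad\Lambda_j=\tfrac12(Q+t)+p(\kappa+\gamma_j).$$

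By Lemma 1, $\Lambda_j\ge0$ and

$$\Lambda_jU_j+p\,\mathbb E[U_1U_2]\,U_{3-j}=b_jY_j.$$

Multiplying by $Y_j$ and by $U_j$ gives

$$\mathbb E\Lambda_jU_jY_j=b_j,\qquad0\le\mathbb E\Lambda_jU_j^2\le b_j\beta_j.$$

If $\beta_j=0$, then $\Lambda_jU_j=0$ almost surely, which contradicts $b_j=\alpha>0$. So either $\beta_j>0$ or $\beta_j\le-\kappa$. Expanding $\mathbb E\Lambda_j(Y_j-U_j/\beta_j)^2\ge0$ now yields $\mathbb E\Lambda_jY_j^2\ge b_j/\beta_j$.

**Step 3: a moment inequality.** For any $\omega_1,\omega_2\ge0$, Step 2 gives

$$\mathbb E\Lambda_j(U_j^2-\omega_jY_j^2)\le b_j(\beta_j-\omega_j/\beta_j).$$

Define $g=\frac12\sum_j(1-\omega_j)Y_j^2$ and

$$\varphi_j=(\kappa+\beta_j)(\beta_j-\omega_j/\beta_j)-(\kappa+\gamma_j)(\gamma_j-\omega_j).$$

Summing over $j$, we obtain

$$\mathbb E[Q(Q+2g)]+p\,\mathbb EQ\,(\mathbb EQ+2\mathbb Eg)\le2p(\varphi_1+\varphi_2).$$

The left side is at least $-\mathbb Eg^2-p(\mathbb Eg)^2$. Therefore

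$$-2(\varphi_1+\varphi_2)\le(1+\kappa)\,\mathbb Eg^2+(\mathbb Eg)^2.\tag{13}$$

**Step 4: choice of $\omega_j$.** If $\beta_j>0$, take $\omega_j=1$. Using $\gamma_j\ge\beta_j^2$,

$$\begin{aligned}\varphi_j&=\kappa(\beta_j-1/\beta_j+1-\gamma_j)+(\beta_j^2+\gamma_j-1-\gamma_j^2)\\&\le-\kappa\frac{(1-\beta_j)^2(1+\beta_j)}{\beta_j}-(1-\gamma_j)^2.\end{aligned}\tag{14}$$

If $\beta_j=-x$ with $x\ge\kappa$, put $a=1-\kappa_+^2\in(0,\frac12)$ and take $\omega_j=1-2a$. Then $\gamma_j-\omega_j\ge\kappa^2-\omega_j>a$. Since $2\kappa^2>1$, the function $x^2+\kappa/x$ increases on $[\kappa,\infty)$. Hence $\gamma_j+\kappa/x\ge\kappa^2+1$, and

$$\begin{aligned}\varphi_j&=(1-\kappa/x)(x^2-\omega_j)-(\kappa+\gamma_j)(\gamma_j-\omega_j)\\&\le-(\gamma_j-\omega_j)(\gamma_j+\kappa/x+\kappa-1)\le-a\kappa(1+\kappa).\end{aligned}\tag{15}$$

**Step 5: conclusion.** Let $n$ be the number of negative $\beta_j$. Quarter-turn invariance gives $\mathbb EY_j^4\le\frac12\mathbb E\|Y\|^4=2k$. So $\mathbb Eg^2\le2nka^2$ and $(\mathbb Eg)^2=n^2a^2\le2na^2$.

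If $n\ge1$, then (13)–(15) and (4) imply

$$\kappa\le ka+\frac a{1+\kappa}<(2\kappa_+-1)+(1-\kappa_+)=\kappa_+,$$

contrary to the hypothesis. So $n=0$ and $g=0$. Then (13) and (14) force $\beta_j=\gamma_j=1$ for both $j$. This means that $\mathbb E\|Z-Y\|^2=0$. $\square$
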